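# Output feedback for fractional-order systems with nonlinear uncertain parameters: one LMI within a constant factor of the optimal complex robustness radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies dynamic output feedback stabilization of $D^\alpha x=(I+\Delta_I)[(A+\Delta_A)x+Bu]$, $y=Cx$, with $0<\alpha<2$. A single linear matrix inequality (LMI) is shown to determine, within a factor 4.46, the largest radius of constant norm-bounded complex perturbations tolerated by any linear controller with the same derivative order and finitely many states. The factor is independent of the data, the dimensions and $\alpha$, and no rank assumption is made. For a plant with $n$ states, $l$ inputs and $m$ outputs, the resulting controller has $n$ states if $\alpha\le1$. If $\alpha>1$, it has $O(n\min(l,m))$ states for fixed $\alpha$ and a fixed relative loss of radius. A necessary and sufficient condition is also given for stabilizing the complex family with a common Lyapunov matrix. Examples show that common Lyapunov matrices can lose an unbounded factor, and that no exact semialgebraic test of robust stabilizability exists when $\alpha$ is irrational.

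**Keywords:** Fractional-order system, nonlinear uncertain parameters, linear matrix inequality, dynamic output feedback, stability radius, numerical range.

## 1. Introduction

Fractional-order equations are standard models for processes with memory. If the leading coefficient of such a model is uncertain, solving for the highest derivative produces a product of two uncertain matrices. This structure was studied for integer-order systems by Xu and Darouach (1998). Sufficient stabilization conditions for fractional orders were given by Xing and Lu (2009), Chen et al. (2015) and N'Doye et al. (2015).

The closest earlier work is that of Badri, Sojoodi and Zavvari (2019). Their Theorems 1 and 2 propose sufficient LMIs for dynamic output feedback, based on a block-diagonal Lyapunov matrix common to all perturbations. Two points in these theorems need repair. The LMIs do not contain $C$, and the recovery of the controller by a pseudo-inverse is justified in general only if $C$ has full column rank. Also, the term $\varepsilon_1^{-1}I$ in their inequality (23) is omitted from their (24) and (33).

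For other uncertainty models, sufficient output feedback conditions appear in (Ibrir and Bettayeb, 2015; Ibrir, 2016). Fadiga et al. (2013) treat $H_\infty$ output feedback for $1<\alpha<2$. Liang et al. (2015) give an exact LMI for the $L_\infty$ norm and a conservative bounded real lemma for $H_\infty$ synthesis. We know of no earlier uniform bound on the conservatism of such a design.

The present paper obtains the following results.

1. Theorems 1 and 2 give an LMI that is sufficient, and necessary up to a factor 4.46, for robust stabilization against complex norm-bounded perturbations. The comparison is with controllers having any number of states, whether or not they admit a common Lyapunov matrix.
2. Theorem 3 solves the common-Lyapunov problem for these perturbations exactly, by an LMI with one scalar parameter. It covers the repaired conditions of Badri et al. and allows any $C$.
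3. Example 1 shows that the first result can beat every such common-Lyapunov design by an unbounded factor, even for real perturbations. Example 2 shows that, for irrational $\alpha$, no LMI of fixed size with semialgebraic coefficients is exact.

Our controllers stabilize the real family as well. The converse statements concern complex perturbations, as is usual in small-gain theory.

Section 2 formulates the problem. Section 3 contains the results and proofs, Section 4 the examples, and Section 5 the conclusion.

**Notations:** $Sym(M)=M+M^*$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $e_j$ is a coordinate vector. We put
$$\Omega_\alpha=\{0\}\cup\{\lambda\ne0:|\arg\lambda|\le\alpha\pi/2\}.$$
$\mathcal R_\alpha$ is the set of proper real rational matrices without poles in $\Omega_\alpha$, and $\|T\|_\alpha=\sup_{\lambda\in\Omega_\alpha}\|T(\lambda)\|$.

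## 2. Preliminaries and problem formulation

Let $D^\alpha$ be the Caputo derivative. A matrix is called *$\alpha$-stable* if it has no eigenvalue in $\Omega_\alpha$. This is the criterion for asymptotic stability of the associated system (Matignon, 1996). Consider
$$D^\alpha x=(I+\Delta_I)[(A+\Delta_A)x+Bu],\qquad y=Cx, \tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times l}$ and $C\in\mathbb R^{m\times n}$. Given real positive semidefinite $H,G$ and a radius $\rho>0$, let $\mathcal U_\rho$ be the set of pairs of constant complex matrices with
$$\Delta_I\Delta_I^*\le\rho^2H,\qquad \Delta_A\Delta_A^*\le\rho^2G. \tag{2}$$
Equivalently, $\Delta_I=H^{1/2}F_1$ and $\Delta_A=G^{1/2}F_2$ with $\|F_j\|\le\rho$. The polytopic family of Badri et al. lies in $\mathcal U_1$, and their proofs use only these norm bounds.

A *controller* is a real system with any finite number of states,
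$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy. \tag{3}$$
The closed-loop matrix is
$$\tilde A_{Cl}=\begin{bmatrix}I+\Delta_I&0\\0&I\end{bmatrix}\begin{bmatrix}A+\Delta_A+BD_CC&BC_C\\B_CC&A_C\end{bmatrix}. \tag{4}$$
The controller *stabilizes* $\mathcal U_\rho$ if (4) is $\alpha$-stable throughout $\mathcal U_\rho$. The optimal radius is
$$\rho^*=\sup\{\rho:\text{some controller stabilizes }\mathcal U_\rho\}\in[0,\infty],$$
where $\sup\emptyset=0$.

For $0<\nu\le1$ and $r=e^{i(1-\nu)\pi/2}$, we use the cone of real Lyapunov matrices of Farges et al. (2010), in all sizes:
$$\mathcal P_\nu=\{rS+\bar r\bar S:\ S=S^*>0\}.$$
Membership is an LMI constraint, and $\mathcal P_1$ consists of the real symmetric positive definite matrices.

**Lemma 1:** The convex cone $\mathcal P_\nu$ contains $I$. Membership is preserved by direct sums, by sufficiently small real symmetric perturbations, and by $Q\mapsto U^TQU$ for real $U$ of full column rank. Each $Q\in\mathcal P_\nu$ is invertible, $Q^{-T}\in\mathcal P_\nu$, and $\operatorname{Re}(\lambda v^*Qv)\ge0$ for all $\lambda\in\Omega_\nu$ and all complex $v$.

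**Proof:** The first two assertions follow from the definition and $\operatorname{Re}r>0$. For $v\neq0$, the number $v^*Qv$ is a positive combination of $r$ and $\bar r$. This gives invertibility and the inequality. Finally, $Q^{-T}=Q^{-1}QQ^{-T}$. ■

Let $\kappa_\nu\ge1$ be the least constant such that
$$\|[T_{jk}(\Lambda)]_{j,k}\|\le\kappa_\nu\|T\|_\nu \tag{5}$$
for every $T\in\mathcal R_\nu$ and every square matrix $\Lambda$ whose numerical range $\{v^*\Lambda v:|v|=1\}$ lies in $\Omega_\nu$.

**Lemma 2** (Crouzeix and Palencia, 2017, matrix-valued version): $\kappa_\nu\le1+\sqrt2$.

**Lemma 3** (Fradkov and Yakubovich, 1979): Let $q_0,q_1,q_2$ be Hermitian forms on $\mathbb C^k$, with $q_1$ and $q_2$ both positive at some vector. If $q_0\le0$ wherever $q_1,q_2\ge0$, then $q_0+\tau_1q_1+\tau_2q_2\le0$ for some $\tau_1,\tau_2\ge0$.

## 3. Main results

We work with plants of the form
$$D^\alpha\xi=A\xi+B_1w+Bu,\quad z=C_1\xi+D_{11}w+D_{12}u,\quad y=C\xi+D_{21}w. \tag{6}$$
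With the controller (3), the transfer function from $w$ to $z$ is $T(\lambda)=\mathcal D+\mathcal C(\lambda I-\mathcal A)^{-1}\mathcal B$, where
$$\left[\begin{array}{c|c}\mathcal A&\mathcal B\\\hline\mathcal C&\mathcal D\end{array}\right]=\left[\begin{array}{cc|c}A+BD_CC&BC_C&B_1+BD_CD_{21}\\B_CC&A_C&B_CD_{21}\\\hline C_1+D_{12}D_CC&D_{12}C_C&D_{11}+D_{12}D_CD_{21}\end{array}\right].$$

The first step is to reverse the two factors in (4). Put $\tau=5/3$, $c_0=\sqrt{17/5}$ and $J=\tau^{-1/2}H^{1/2}$. Let $\Pi$ be the plant (6) with
$$B_1=[AJ\ \ G^{1/2}],\quad C_1=\begin{bmatrix}\sqrt\tau I\\I\end{bmatrix},\quad D_{11}=\begin{bmatrix}0&0\\J&0\end{bmatrix},\quad D_{12}=0,\quad D_{21}=[CJ\ \ 0]. \tag{7}$$
Thus $z_1=\sqrt\tau\xi$, $z_2=\xi+Jw_1$, $D^\alpha\xi=Az_2+G^{1/2}w_2+Bu$ and $y=Cz_2$.

**Lemma 4:** Let $0<\alpha<2$, and connect any controller to $\Pi$.

(a) If $\mathcal A$ is $\alpha$-stable and $\rho\|T\|_\alpha<1$, the controller stabilizes $\mathcal U_\rho$.

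(b) If it stabilizes $\mathcal U_\sigma$, then $\mathcal A$ is $\alpha$-stable and $\sigma\|T\|_\alpha\le c_0$.

**Proof:** Setting $w_j=F_jz_j$ gives $z_2=(I+\Delta_I)\xi$. The resulting state matrix is the product (4) in reverse order, which has the same eigenvalues. Hence $\lambda$ is an eigenvalue of (4) exactly when
$$\lambda\zeta=\mathcal A\zeta+\mathcal Bw,\qquad z=\mathcal C\zeta+\mathcal Dw,\qquad w_j=F_jz_j \tag{8}$$
has a solution with $\zeta\ne0$. Note that $\zeta=0$ in (8) forces $w=0$.

(a) For $\lambda\in\Omega_\alpha$, (8) gives $|w|\le\rho|z|\le\rho\|T\|_\alpha|w|$. So $w=0$, and then $\zeta=0$.

(b) The zero perturbation shows that $\mathcal A$ is $\alpha$-stable. We also have $\sigma\|H^{1/2}\|<1$. Otherwise $\Delta_I=-vv^T$, with $v$ a unit eigenvector for the largest eigenvalue of $H$, would be admissible and would make (4) singular.

Fix $\lambda\in\Omega_\alpha$ and $w\ne0$, and let $z=T(\lambda)w$. Since $\sqrt\tau z_2-z_1=H^{1/2}w_1$,
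$$\sigma|\sqrt\tau z_2-z_1|\le|w_1|. \tag{9}$$
If $|w_j|\le\sigma|z_j|$ for both $j$, then (8) holds with some $\|F_j\|\le\sigma$, contradicting robust stability. Two cases remain.

If $\sigma|z_1|<|w_1|$, then (9) gives $\sigma^2|z|^2\le(1+4/\tau)|w_1|^2\le c_0^2|w|^2$.

If $\sigma|z_2|<|w_2|$, then (9) and Young's inequality give
$$\sigma^2|z|^2\le(|w_1|+\sqrt\tau|w_2|)^2+|w_2|^2\le\tfrac{17}5|w_1|^2+\tfrac{121}{36}|w_2|^2\le c_0^2|w|^2.\qquad ■$$

The second step is a bounded real lemma with a converse. For $\gamma>0$, write
$$\mathcal M_\gamma(a,b,c,d)=\begin{bmatrix}Sym(a)&b&c^*\\b^*&-\gamma I&d^*\\c&d&-\gamma I\end{bmatrix}.$$
By a Schur complement, $\mathcal M_\gamma(Q\mathcal A,Q\mathcal B,\mathcal C,\mathcal D)<0$ means that
$$2\operatorname{Re}\zeta^*Q(\mathcal A\zeta+\mathcal Bw)+\gamma^{-1}|\mathcal C\zeta+\mathcal Dw|^2-\gamma|w|^2<0\quad\text{for all }(\zeta,w)\ne0. \tag{10}$$
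Part (a) below is a known type of sufficient condition (Liang et al., 2015). The proof of (b) adapts the separation argument of Rantzer (1996), with (5) in place of diagonalization.

**Lemma 5:** Let $0<\nu\le1$ and let $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ be real.

(a) If (10) holds with $Q\in\mathcal P_\nu$, then $\mathcal A$ is $\nu$-stable and $\|T\|_\nu<\gamma$.

(b) If $\mathcal A$ is $\nu$-stable and $\kappa_\nu\|T\|_\nu<\gamma$, then (10) holds with some $Q\in\mathcal P_\nu$.

**Proof:** (a) If $\mathcal A\zeta+\mathcal Bw=\lambda\zeta$ with $\lambda\in\Omega_\nu$, the first term of (10) is nonnegative by Lemma 1. Taking $w=0$ gives stability, and general $w$ gives $\|T\|_\nu\le\gamma$. Since (10) also holds for a slightly smaller $\gamma$, the bound is strict.

(b) Let $\Phi(Q)$ be the real symmetric matrix of the form in (10), and suppose that no $Q$ works. Then the convex set $\{\Phi(Q)+S:Q\in\mathcal P_\nu,\ S=S^T>0\}$ does not contain zero. Separation gives a real $\Xi\ge0$, $\Xi\neq0$, with $\operatorname{tr}(\Xi\Phi(Q))\ge0$ on $\mathcal P_\nu$. Factor
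$$\Xi=\begin{bmatrix}E&0\\W_1&W_2\end{bmatrix}\begin{bmatrix}E&0\\W_1&W_2\end{bmatrix}^T,$$
where $E$ has full column rank and empty blocks are allowed. Put $E'=\mathcal AE+\mathcal BW_1$ and $N=E'E^T$. Scaling $Q$ to infinity and to zero gives
$$\operatorname{tr}(QN)\ge0\quad\text{for all }Q\in\mathcal P_\nu, \tag{11}$$
$$\|\mathcal CE+\mathcal DW_1\|_F^2+\|\mathcal DW_2\|_F^2\ge\gamma^2(\|W_1\|_F^2+\|W_2\|_F^2). \tag{12}$$

Let $Q$ tend to $rvv^*+\bar r\bar vv^T$ in (11), and repeat with $\bar v$ in place of $v$. We obtain $\operatorname{Re}(rv^*Nv)\ge0$ and $\operatorname{Re}(\bar rv^*Nv)\ge0$. So $v^*Nv\in\Omega_\nu$ for all $v$, and in particular $N+N^T\ge0$.

If $v$ is real and $E^Tv=0$, then $Nv=0$. Hence $(N+N^T)v=0$, so $EE'^Tv=0$ and $E'^Tv=0$. It follows that $E'=E\Lambda$ for some real $\Lambda$. Since $N=E\Lambda E^T$ and $E^T$ is onto, the numerical ranges of $\Lambda$ and $\Lambda^T$ lie in $\Omega_\nu$.

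The equation $E\Lambda=\mathcal AE+\mathcal BW_1$ reads
$$(\Lambda^T\otimes I-I\otimes\mathcal A)\operatorname{vec}E=(I\otimes\mathcal B)\operatorname{vec}W_1. \tag{13}$$
The matrix on the left is invertible, because $\Lambda$ and $\mathcal A$ have disjoint spectra. Thus $\operatorname{vec}(\mathcal CE+\mathcal DW_1)$ is the image of $\operatorname{vec}W_1$ under $[T_{jk}(\Lambda^T)]$, up to permutations of coordinates. By (5),
$$\|\mathcal CE+\mathcal DW_1\|_F\le\kappa_\nu\|T\|_\nu\|W_1\|_F.$$
Also $\|\mathcal D\|\le\|T\|_\nu$. Now (12) forces $W_1=0$ and $W_2=0$, and (13) gives $E=0$. This contradicts $\Xi\ne0$. ■

The third step linearizes the synthesis without loss. For a plant (6), take real unknowns $X,Y,Z,K_1,\dots,K_4$, with **no symmetry imposed**, and put
$$\mathbf A=\begin{bmatrix}AX+BK_3&A+BK_4C\\K_1&YA+K_2C\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}B_1+BK_4D_{21}\\YB_1+K_2D_{21}\end{bmatrix},$$
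$$\mathbf C=[\,C_1X+D_{12}K_3\quad C_1+D_{12}K_4C\,],\qquad \mathbf D=D_{11}+D_{12}K_4D_{21}.$$
The design LMI is
$$\mathbf Q=\begin{bmatrix}X&I\\Z&Y\end{bmatrix}\in\mathcal P_\nu,\qquad \mathcal M_\gamma(\eta\mathbf A,\eta\mathbf B,\mathbf C,\mathbf D)<0. \tag{14}$$
Here $\eta$ is a fixed number with $\operatorname{Re}\eta>0$. It equals 1 except in Theorem 3. With $M=Z-YX$, the controller is
$$\begin{aligned}&D_C=K_4,\qquad C_C=(K_3-K_4CX)M^{-1},\qquad B_C=K_2-YBK_4,\\&A_C=[K_1-Y(AX+BK_3)-B_CCX]M^{-1}.\end{aligned} \tag{15}$$
This is the substitution of Scherer et al. (1997), adapted to $\mathcal P_\nu$. A free block like $Z$ was used for nonsymmetric slack matrices by de Oliveira et al. (2002).

**Lemma 6:** LMI (14) is feasible if and only if some controller, with any number of states, and some $Q\in\mathcal P_\nu$ satisfy
$$\mathcal M_\gamma(\eta Q\mathcal A,\eta Q\mathcal B,\mathcal C,\mathcal D)<0. \tag{16}$$
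For every solution of (14), formula (15) is well defined and gives such a controller.

**Proof:** For any controller and any $X,Y,M,N$ of compatible sizes, set
$$U=\begin{bmatrix}X&I\\M&0\end{bmatrix},\qquad V=\begin{bmatrix}I&0\\Y&N\end{bmatrix},\qquad Z=YX+NM,\qquad K_4=D_C,$$
$$K_3=D_CCX+C_CM,\quad K_2=YBD_C+NB_C,\quad K_1=Y(AX+BK_3)+N(B_CCX+A_CM).$$
Multiplication gives
$$VU=\mathbf Q,\quad V\mathcal AU=\mathbf A,\quad V\mathcal B=\mathbf B,\quad\mathcal CU=\mathbf C,\quad \mathcal D=\mathbf D.$$
Therefore, if $U^TQ=V$, congruence by $\operatorname{diag}(U,I,I)$ takes the matrix in (16) to the second matrix in (14).

Suppose (14) holds. Take $N=I$ and $M=Z-YX$. Since $VU=\mathbf Q$ is invertible, so are $U$ and $M$, and (15) solves the equations for the $K_j$. The matrix $Q=U^{-T}\mathbf QU^{-1}$ belongs to $\mathcal P_\nu$ and satisfies $U^TQ=V$. This proves (16).

Conversely, suppose (16) holds for a plant with $k$ states. Append $k$ disconnected controller states with state matrix $-I$, and replace $Q$ by $\operatorname{diag}(Q,I)$. Then (16) still holds. Let $\begin{bmatrix}X\\M\end{bmatrix}$ be the first $k$ columns of $Q^{-T}$. A small symmetric perturbation of $Q^{-T}$ gives $M$ full column rank, while preserving (16) and membership in $\mathcal P_\nu$. Let $[Y\ N]$ be the first $k$ rows of the resulting $Q$. Then $U$ has full column rank, $U^TQ=V$, and $\mathbf Q=U^TQU\in\mathcal P_\nu$. So (14) holds. ■

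In the next two theorems, $\rho_L=\sup\{1/\gamma:\text{(14) is feasible}\}$. Since (14) is affine in $\gamma$, this number is found by one semidefinite program.

**Theorem 1:** Let $0<\alpha\le1$, and form (14) for $\Pi$ with $\nu=\alpha$.

(a) If (14) is feasible, the $n$-state controller (15) stabilizes $\mathcal U_{1/\gamma}$.

(b) If any controller stabilizes $\mathcal U_\sigma$, then (14) is feasible for every $\gamma>c_0\kappa_\alpha/\sigma$.

Consequently,
$$\rho_L\le\rho^*\le c_0\kappa_\alpha\,\rho_L\le4.46\,\rho_L. \tag{17}$$

**Proof:** For (a), Lemmas 6 and 5(a) give nominal stability and $\|T\|_\alpha<\gamma$, so Lemma 4(a) applies. For (b), Lemma 4(b) gives nominal stability and $\kappa_\alpha\|T\|_\alpha<\gamma$. Lemma 5(b) then supplies $Q$, and Lemma 6 gives (14). The last inequality of (17) follows from Lemma 2. ■

For $1<\alpha<2$ the sector $\Omega_\alpha$ is not convex, so we halve the derivative order. Let $\hat\Pi$ be the plant of derivative order $\alpha/2$ obtained from $\Pi$ by the replacements
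$$A\to\begin{bmatrix}0&I\\A&0\end{bmatrix},\qquad [B_1\ B]\to\begin{bmatrix}0&0\\B_1&B\end{bmatrix},\qquad \begin{bmatrix}C_1\\C\end{bmatrix}\to\begin{bmatrix}C_1&0\\C&0\end{bmatrix}. \tag{18}$$
Its transfer function at $\mu$ equals that of $\Pi$ at $\mu^2$. The next lemma converts a controller for $\hat\Pi$ to the form (3), with a bound on the number of states that does not depend on the pole locations. Its use of geometrically spaced zeros is inspired by Newman (1964).

**Lemma 7:** Let $1<\alpha<2$ and $\varepsilon>0$. Let $p$ be a real polynomial of degree $d\ge1$ without roots in $\Sigma=\Omega_{\alpha/2}$. There is a real rational function $\beta$, of degree at most $c(\alpha,\varepsilon)d$, with the following property. For every proper real rational matrix $f$ such that $pf$ is polynomial, the formula
$$\tilde f(\mu^2)=\frac{f(\mu)+\beta(\mu)f(-\mu)}{1+\beta(\mu)} \tag{19}$$
defines $\tilde f\in\mathcal R_\alpha$ with $\|\tilde f\|_\alpha\le(1+\varepsilon)\|f\|_{\alpha/2}$.

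**Proof:** Normalize $\|f\|_{\alpha/2}=1$ and put $\chi=\cos(\alpha\pi/4)>0$.

*Step 1: the factors of $\beta$.* For $\operatorname{Re}a>0$, let
$$g_a(\mu)=\frac{(\mu-a)(\mu-\bar a)}{(\mu+a)(\mu+\bar a)}=\frac{1-v}{1+v},\qquad v=\frac{2\cos(\arg a)}{\mu/|a|+|a|/\mu}.$$
On $\Sigma$ we have $\operatorname{Re}v\ge\chi|v|$ and $|v|\le1/\chi$. Moreover $|1-g_a|=2|v|/|1+v|$ and $1-|g_a|\ge2\operatorname{Re}v/|1+v|^2$. Therefore
$$|1-g_a|\le c_1(1-|g_a|),\qquad c_1=2/\chi^2.$$
This inequality passes to products, because $|1-gg'|\le|1-g|+|g||1-g'|$. Hence every finite product $\beta$ of such factors satisfies, on $\Sigma$,
$$|\beta|\le1,\qquad 2\le|1+\beta|+c_1(1-|\beta|)\le(1+c_1)|1+\beta|. \tag{20}$$
Also $\beta(\mu)\beta(-\mu)=1$. So the right side of (19) is even, and is a rational function of $\mu^2$.

*Step 2: the growth of $f(-\mu)$.* Let $a_1,\dots,a_d$ be the roots of $p(-\mu)$, with multiplicity. None lies in $(-\infty,0]$. For $s>0$, define
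$$t_j(s)=\min(s/|a_j|,\,|a_j|/s),\qquad\omega(s)=\sum_j\sqrt{t_j(s)}.$$
The definition and summation of geometric series give
$$\omega(s')\le\sqrt{\max(s'/s,\,s/s')}\;\omega(s),\qquad\sum_{k\in\mathbb Z}\omega(2^k)\le7d. \tag{21}$$
With principal square roots, put
$$b_j(\mu)=\frac{\sqrt\mu-\sqrt{a_j}}{\sqrt\mu+\overline{\sqrt{a_j}}},\qquad b=\prod_jb_j.$$
As a function of $\sqrt\mu$, the product $b(\mu)f(-\mu)$ is bounded and analytic in the right half-plane. On its boundary, $|b|=1$ and $-\mu\ge0$. The maximum principle and the bounds $1-2\sqrt{t_j(|\mu|)}\le|b_j(\mu)|\le1$ give
$$\|b(\mu)f(-\mu)\|\le1,\qquad|b(\mu)|\ge1-2\omega(|\mu|)\qquad(\mu\neq0). \tag{22}$$

Let $\beta_0=\prod_{\operatorname{Re}a_j>0}g_{a_j}$. Fix $\mu\in\Sigma\setminus\{0\}$ and write $t_j=t_j(|\mu|)$. Put $a_j'=\bar a_j$ if $\operatorname{Re}a_j>0$, and $a_j'=-a_j$ otherwise. In the first case $|g_{a_j}(\mu)|\le|\mu-a_j|/|\mu+\bar a_j|$. In both cases $\operatorname{Re}a_j'\ge0$, so
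$$|\mu+a_j'|\ge\max(|\mu|,|a_j|)\max(1-t_j,\chi).$$
The contribution of index $j$ to $|\beta_0/b|$ is therefore at most
$$\frac{(\sqrt{|\mu|}+\sqrt{|a_j|})^2}{|\mu+a_j'|}\le\frac{(1+\sqrt{t_j})^2}{\max(1-t_j,\chi)}\le e^{c_2\sqrt{t_j}},\qquad c_2=2+1/\chi.$$
By (22),
$$\|\beta_0(\mu)f(-\mu)\|\le e^{c_2\omega(|\mu|)}\qquad\text{on }\Sigma\setminus\{0\}. \tag{23}$$

*Step 3: construction of $\beta$.* By compactness there is $c_3>0$, depending only on $\alpha$, such that $|g_1(\mu)|\le e^{-c_3}$ for $\mu\in\Sigma$ with $1\le|\mu|\le2$. Choose $0<\delta\le1/8$ with $72(1+c_1)\delta^2\le\varepsilon$. Choose $c_4>2c_2/c_3$ with $2e^{-(c_3c_4/2-c_2)\delta}\le144\delta^2$. Define
$$\beta=\beta_0\prod_{k:\ \omega(2^k)\ge\delta/2}(g_{2^k})^{\lceil c_4\omega(2^k)\rceil}.$$
This function does not depend on $f$. By (21), its degree is at most $2d+14(c_4+2/\delta)d$. We claim that
$$\|\beta(\mu)(f(-\mu)-f(\mu))\|\le144\delta^2\qquad\text{on }\Sigma\setminus\{0\}. \tag{24}$$

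If $\omega(|\mu|)>\delta$, take $k$ with $2^k\le|\mu|<2^{k+1}$. Then $\omega(2^k)\ge\omega(|\mu|)/2$ and $|g_{2^k}(\mu)|\le e^{-c_3}$. By (23), the left side of (24) is at most $2e^{(c_2-c_3c_4/2)\omega(|\mu|)}\le144\delta^2$.

If $\omega(|\mu|)\le\delta$, put $h=(4\delta)^{-2}\ge4$. On the annulus with radii $|\mu|/h$ and $h|\mu|$, (21) gives $\omega\le1/4$, so (22) gives $\|f\|\le2$. Cauchy's estimates for the odd Laurent coefficients yield
$$\|f(-\mu)-f(\mu)\|\le8\sum_{k\ge1\text{ odd}}h^{-k}\le9/h=144\delta^2.$$

This proves (24). With (20), it gives $\|\tilde f(\mu^2)-f(\mu)\|\le\varepsilon$ on $\Sigma$. Since squaring maps $\Sigma$ onto $\Omega_\alpha$, the lemma follows. ■

**Theorem 2:** Let $1<\alpha<2$, and form (14) for $\hat\Pi$ with $\nu=\alpha/2$.

(a) If (14) is feasible and $\varepsilon>0$, then $\mathcal U_{1/((1+\varepsilon)\gamma)}$ is stabilized by a controller (3) with at most $c'(\alpha,\varepsilon)\,n\min(l,m)$ states.

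(b) If any controller stabilizes $\mathcal U_\sigma$, then (14) is feasible for every $\gamma>c_0\kappa_{\alpha/2}/\sigma$.

Consequently,
$$\rho_L\le\rho^*\le c_0\kappa_{\alpha/2}\,\rho_L\le4.46\,\rho_L. \tag{25}$$

**Proof:** (a) Lemmas 6 and 5(a) give a $2n$-state controller $K(\mu)$ for $\hat\Pi$. Its closed-loop matrix $\hat{\mathcal A}$ has size $4n$ and is $\alpha/2$-stable. Its closed-loop transfer function satisfies $\|\hat T\|_{\alpha/2}<\gamma$.

Let $\mu\in\Omega_{\alpha/2}$. An uncontrollable mode $\mu^2$ of $(A,B)$, with left eigenvector $v^*$, would give an uncontrollable mode $\mu$ of $\hat\Pi$, with left eigenvector $[\mu v^*\ \ v^*]$. An unobservable mode would lift in the same way, with right eigenvector $(v,\mu v)$. Both are impossible. So there are real $F,L$ such that $A+BF$ and $A+LC$ are $\alpha$-stable.

We use the observer form of the Youla parametrization (Zhou et al., 1996). Connect to $\Pi$ the system
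$$D^\alpha\hat x=A\hat x+Bu-Le,\qquad e=y-C\hat x,\qquad u=F\hat x+v. \tag{26}$$
The estimation error does not depend on $v$. Hence $e=T_3w$ and $z=T_1w+T_2v$, with $T_1,T_2,T_3\in\mathcal R_\alpha$.

If $u=K(\mu)y$, then in the frequency domain
$$\mu^2\hat x=A\hat x+Bu-Le,\qquad u=K(\mu)(C\hat x+e),\qquad v=u-F\hat x.$$
These equations define a proper $l\times m$ transfer function $R(\mu)$ from $e$ to $v$, with state matrix $\hat{\mathcal A}$. Thus
$$\hat T(\mu)=T_1(\mu^2)+T_2(\mu^2)R(\mu)T_3(\mu^2).$$

Apply Lemma 7 to both $R$ and $\hat T$, with $p(\mu)=\det(\mu I-\hat{\mathcal A})$. The two weights in (19) sum to one, and the $T_j(\mu^2)$ are even. So the resulting functions $\tilde R,\tilde T\in\mathcal R_\alpha$ satisfy
$$\tilde T=T_1+T_2\tilde RT_3,\qquad\|\tilde T\|_\alpha<(1+\varepsilon)\gamma.$$

Now (26), with a minimal realization of $v=\tilde Re$, is a controller of the form (3). Its nominal closed loop is a cascade whose state matrices are $A+LC$, that of $\tilde R$, and $A+BF$. It is therefore $\alpha$-stable, and Lemma 4(a) gives robust stability.

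By (19), the McMillan degree of $\tilde R(\mu^2)$ is at most $8n+2\min(l,m)\deg\beta$. So the controller has at most $5n+\min(l,m)\deg\beta$ states, where $\deg\beta\le4c(\alpha,\varepsilon)n$.

(b) Apply (18) to the controller as well. Up to a permutation, the new closed-loop matrix is $\begin{bmatrix}0&I\\\mathcal A&0\end{bmatrix}$. Its eigenvalues are the square roots of those of $\mathcal A$, so it is $\alpha/2$-stable. The new transfer function is $T(\mu^2)$, whose norm on $\Omega_{\alpha/2}$ is at most $c_0/\sigma$ by Lemma 4(b). Lemmas 5(b) and 6 give (14).

Letting $\varepsilon\to0$ in (a) and using Lemma 2 proves (25). ■

**Remark 1:** Any better bound on $\kappa_\nu$ improves (17) and (25). The complete Crouzeix inequality in the preprint (OpenAI, 2026) gives $\kappa_\nu\le2$, which replaces 4.46 by 3.69. The preprint (Crouzeix, 2025) gives $\kappa_\nu\le1-\nu/2+\sqrt{2-2\nu+\nu^2/4}$, so the factor in (17) tends to $c_0<1.85$ as $\alpha\uparrow1$.

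We finally turn to the common-Lyapunov problem. Put $(\nu,\eta)=(\alpha,1)$ if $\alpha\le1$, and $(\nu,\eta)=(1,e^{i(1-\alpha)\pi/2})$ if $\alpha>1$. A *common Lyapunov matrix* is a matrix $Q\in\mathcal P_\nu$ with
$$Sym(\eta Q\tilde A_{Cl})<0\qquad\text{throughout }\mathcal U_\rho. \tag{27}$$
For $\alpha\le1$, this implies robust stability by Lemma 1. For $\alpha>1$, each eigenvalue satisfies $\operatorname{Re}(\eta\lambda)<0$. It also satisfies $\operatorname{Re}(\eta\bar\lambda)<0$, because $\mathcal U_\rho$ is closed under conjugation. Hence $\lambda\notin\Omega_\alpha$.

For $s>0$, let $\Pi_s$ be the following plant of the form (6):
$$\begin{aligned}&D^\alpha x=Ax+s^{-1}H^{1/2}w_1+G^{1/2}w_2+Bu,\\&z_1=s(Ax+G^{1/2}w_2+Bu),\qquad z_2=x,\qquad y=Cx.\end{aligned}$$

**Theorem 3:** Let $0<\alpha<2$. Some controller admits a common Lyapunov matrix on $\mathcal U_\rho$ if and only if, for some $s>0$, LMI (14) is feasible for $\Pi_s$ with $\gamma=1/\rho$. In that case the $n$-state controller (15) admits one. If $C$ has a left inverse $C^\dagger$, so does the static gain $D_C=K_3X^{-1}C^\dagger$.

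**Proof:** Fix a controller and $Q$. For the closed loop of $\Pi_1$, put
$$q_0=2\operatorname{Re}\big(\eta\zeta^*Q(\mathcal A\zeta+\mathcal Bw)\big),\qquad q_j=\rho|z_j|^2-\rho^{-1}|w_j|^2\quad(j=1,2).$$
The inequalities $q_1,q_2\ge0$ mean that $w_j=F_jz_j$ for some $\|F_j\|\le\rho$. They force $w=0$ if $\zeta=0$. So (27) says exactly that $q_0<0$ at every nonzero vector where $q_1,q_2\ge0$.

Assume (27). Then $\mathcal A$ is invertible. For $w=0$, the outputs $z_1$ and $z_2$ are the first blocks of $\mathcal A\zeta$ and $\zeta$, so $q_1,q_2>0$ for generic $\zeta$. By compactness, Lemma 3 applies to $q_0+\delta(|\zeta|^2+|w|^2)$ for a small $\delta>0$. Hence $q_0+\tau_1q_1+\tau_2q_2$ is negative definite, and we may take both $\tau_j>0$. Conversely, this negative definiteness implies (27).

Divide $Q$ by $\tau_2$, and multiply $w_1$ and $z_1$ by $s=\sqrt{\tau_1/\tau_2}$. The negative definiteness becomes (16) for $\Pi_s$, so Lemma 6 proves the equivalence.

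For the static gain, note that $D_{21}=0$ and $X\in\mathcal P_\nu$. In the second inequality of (14), delete the rows and columns belonging to the second block of $\mathbf A$. What remains is congruent to (16) for this gain, with $Q=X^{-T}$. ■

**Remark 2:** Once repaired, the estimates of Badri et al. hold for complex perturbations and establish (27) with a block-diagonal $Q$, the inverse transpose of their real Lyapunov matrix. So Theorem 3 is feasible whenever their argument applies. For $\alpha\ge1$, Theorem 3 is close to the robust pole placement conditions of Chilali et al. (1999). For $\alpha<1$ it relies on the nonsymmetric variables in (14).

## 4. Examples

Both examples are solved analytically and hold for every $0<\alpha<2$.

### 4.1. Example 1: an unbounded gain over common Lyapunov matrices

For $\epsilon>0$, let
$$A=\operatorname{diag}(-\epsilon,-1,1),\quad B=e_3,\quad C=e_3^T,\quad H=e_1e_1^T,\quad G=e_2e_2^T.$$
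Consider the two real perturbations $(\Delta_I,\Delta_A)=\pm\rho(e_1e_2^T,\,e_2e_1^T)$. For any controller, the average of the two matrices (4) has first row $(\rho^2-\epsilon)e_1^T$, and hence the eigenvalue $\rho^2-\epsilon$. The inequality in (27) passes to averages. So a common Lyapunov matrix requires $\rho<\sqrt\epsilon$, even for the real family.

Now take $u=-2y$, with nominal closed loop $A_0=\operatorname{diag}(-\epsilon,-1,-1)$. Put $s_\alpha=\sin(\alpha\pi/2)$ and $\sigma=s_\alpha/3$. For a perturbation in $\mathcal U_\sigma$, an eigenvector with eigenvalue $\lambda\in\Omega_\alpha$ would satisfy
$$x=\frac{\lambda}{\lambda+\epsilon}\Delta_I(I+\Delta_I)^{-1}x+\frac1{\lambda+1}\Delta_Ax.$$
Both scalar factors have modulus at most $1/s_\alpha$. Hence
$$|x|\le s_\alpha^{-1}\Big(\frac{\sigma}{1-\sigma}+\sigma\Big)|x|\le\tfrac56|x|,$$
which is impossible. Thus $\rho^*\ge s_\alpha/3$, and Theorems 1 and 2 give $\rho_L\ge s_\alpha/14$. The ratio of $\rho_L$ to the best common-Lyapunov radius tends to infinity as $\epsilon\to0$.

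### 4.2. Example 2: no exact semialgebraic test for irrational $\alpha$

For $t>1$, let
$$A=\begin{bmatrix}1&0&0\\0&t&0\\-1&-1&0\end{bmatrix},\quad B=I,\quad C=e_3^T,\quad H=0,\quad G=e_3e_3^T.$$
We show by interpolation, in the manner of Tannenbaum (1980), that
$$\rho^*=\frac{\sqrt\theta-1}{\sqrt{1+\theta}},\qquad\theta=t^{1/\alpha}. \tag{28}$$

For a nominally stabilizing controller, let $f$ be the transfer function to $x$ from a scalar input entering through $e_3$. The admissible perturbations are $\Delta_A=e_3v^*$ with $|v|\le\rho$. Such a perturbation creates the eigenvalue $\lambda\in\Omega_\alpha$ exactly when $v^*f(\lambda)=1$. Therefore $1/\rho^*=\inf\|f\|_\alpha$.

Since $Ce_1=Ce_2=0$ and $(I-A)e_1=(tI-A)e_2=e_3$, every such $f$ satisfies $f(1)=e_1$ and $f(t)=e_2$. Pass to the variable $s=\lambda^{1/\alpha}$. By Pick's theorem, an analytic vector function on the right half-plane, bounded by $\gamma$ and taking the values $e_1,e_2$ at $1,\theta$, exists if and only if
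$$\begin{bmatrix}(\gamma^2-1)/2&\gamma^2/(1+\theta)\\\gamma^2/(1+\theta)&(\gamma^2-1)/(2\theta)\end{bmatrix}\ge0.$$
This is equivalent to $\gamma^{-2}\le(\sqrt\theta-1)^2/(1+\theta)$, which proves "$\le$" in (28).

For the converse, $(C,A)$ is observable. Choose $L$ with $A+LC$ $\alpha$-stable, and put $\Psi=(\lambda I-A-LC)^{-1}$. Using (26) with $F=LC$, all functions
$$f=\Psi e_3+\Psi R\,C\Psi e_3,\qquad R\in\mathcal R_\alpha,$$
are attainable. Here $C\Psi e_3=(\lambda-1)(\lambda-t)\det\Psi$. So $f-\Psi e_3$ can be any vector in $\mathcal R_\alpha$ that vanishes at $1$ and $t$ and is $O(\lambda^{-2})$ at infinity.

Take an optimal Pick interpolant $g$, symmetrized to be real on the real axis. The function $g(s+\delta)/(1+\delta s)$ has no larger norm and nearly satisfies the interpolation conditions for small $\delta>0$. As a function of $\lambda$, it is continuous on $\Omega_\alpha\cup\{\infty\}$ and vanishes at infinity. By Mergelyan's theorem, its difference from $\Psi e_3$ is uniformly close to a real polynomial in $1/(1+\lambda)$ without constant term. Divide this polynomial by $1+\delta'\lambda$, with $\delta'>0$ small. Then make it vanish at $1$ and $t$ by adding a small combination of $(1+\lambda)^{-2}$ and $(1+\lambda)^{-3}$. This gives attainable functions $f$ whose norms approach that of $g$, and proves (28).

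For irrational $\alpha$, the function $t^{1/\alpha}$ is not semialgebraic, so neither is (28). Consider any test made of finitely many matrix inequalities, of sizes fixed by the dimensions and $\alpha$, whose entries are semialgebraic in the unknowns, the plant data and $\rho$. By the Tarski–Seidenberg theorem, its supremal feasible radius is semialgebraic in $t$. No such test, linear or bilinear, is therefore necessary and sufficient for the stabilizability of $\mathcal U_\rho$.

## 5. Conclusion

For $0<\alpha<2$, one semidefinite program determines the optimal complex robustness radius of (1) under dynamic output feedback within a factor 4.46. It also leads to a controller whose number of states is bounded in advance. The common-Lyapunov problem for the complex family has an exact solution with one scalar search, but its radius can be arbitrarily far from optimal.

We do not claim that the constant 4.46 is optimal. Converse bounds for purely real or polytopic perturbations, and synthesis with a prescribed number of states below $n$ for general $C$, are not obtained here.

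## References

Badri P, Sojoodi M, Zavvari E (2019). Dynamic robust stabilization of fractional-order linear systems with nonlinear uncertain parameters: An LMI approach. arXiv:1902.01238.

Chen L, Wu R, He Y, Yin L (2015). Robust stability and stabilization of fractional-order linear systems with polytopic uncertainties. *Appl. Math. Comput.* 257.

Chilali M, Gahinet P, Apkarian P (1999). Robust pole placement in LMI regions. *IEEE Trans. Automat. Control* 44.

Crouzeix M (2025). Numerical ranges and spectral sets: the unbounded case. arXiv:2509.19792.

Crouzeix M, Palencia C (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38, 649–655.

de Oliveira MC, Geromel JC, Bernussou J (2002). Extended $H_2$ and $H_\infty$ norm characterizations and controller parametrizations for discrete-time systems. *Int. J. Control* 75.

Fadiga L, et al. (2013). $H_\infty$ output feedback control of commensurate fractional order systems. *European Control Conference*.

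Farges C, Moze M, Sabatier J (2010). Pseudo-state feedback stabilization of commensurate fractional order systems. *Automatica* 46.

Fradkov AL, Yakubovich VA (1979). The S-procedure and duality relations in nonconvex problems of quadratic programming. *Vestnik Leningrad Univ. Math.* 6.

Ibrir S (2016). On the dynamic-output feedback control of uncertain fractional-order linear systems. *European Control Conference*, 2294–2299.

Ibrir S, Bettayeb M (2015). New sufficient conditions for observer-based control of fractional-order uncertain systems. *Automatica* 59, 216–223.

Liang S, Wei YH, Pan JW, Gao Q, Wang Y (2015). Bounded real lemmas for fractional order systems. *Int. J. Autom. Comput.* 12, 192–198.

Matignon D (1996). Stability results for fractional differential equations with applications to control processing. *Computational Engineering in Systems Applications* 2.

N'Doye I, Darouach M, Voos H, Zasadzinski M (2015). On the robustness of linear and non-linear fractional-order systems with non-linear uncertain parameters. *IMA J. Math. Control Inform.*, doi:10.1093/imamci/dnv022.

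Newman DJ (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

OpenAI (2026). A direct proof of the complete Crouzeix inequality. Preprint, github.com/openai/math.

Rantzer A (1996). On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28.

Scherer C, Gahinet P, Chilali M (1997). Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Automat. Control* 42.

Tannenbaum A (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32.

Xing SY, Lu JG (2009). Robust stability and stabilization of fractional-order linear systems with nonlinear uncertain parameters: An LMI approach. *Chaos Solitons Fractals* 42.

Xu SJ, Darouach M (1998). On the robustness of linear systems with nonlinear uncertain parameters. *Automatica* 34.

Zhou K, Doyle JC, Glover K (1996). *Robust and Optimal Control*. Prentice Hall.
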